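\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cS}{\mathcal S}
\newcommand{\HH}{\mathrm H}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\title{Conditioning and backward errors for Hermitian eigenvector nonlinearities: complex problems, eigenspaces and non-simple eigenpairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

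\begin{document}
\maketitle

\begin{abstract}
Lithell, Janssens, Jarlebring, Meerbergen and Michiels determined the condition numbers of simple eigenpairs of real symmetric eigenvalue problems with eigenvector nonlinearities. We extend their result to complex Hermitian problems, unitarily invariant norms, $k$-dimensional eigenspaces and non-simple eigenpairs. We assume that the nonlinearity is continuously differentiable in the real sense and independent of the choice of basis, and that the weighted perturbation of the coefficients does not vanish identically at the solution. For $k\ge2$ the eigenvalue is assumed simple in the projected $k\times k$ matrix.

For $k=1$ in every unitarily invariant norm, and for every $k$ in the Frobenius norm, one exact formula covers all eigenpairs, with non-simplicity contributing a single extra scalar. We also obtain exact H\"older condition numbers. For $k\ge2$, Hermitian and arbitrary perturbations are no longer equivalent in the spectral norm. The sharp ratio is $3/(2\sqrt2)$ for eigenvalue condition numbers and $\sqrt{(1+\sqrt5)/2}$ for backward errors with one prescribed real eigenvalue. For real problems of order $n$ with $k=1$ and Rayleigh quotient nonlinearities, the worst H\"older exponent of an eigenpair that is isolated over $\C$ lies between $2/(3^n-1)$ and $1/(4\cdot3^{n-2})$.
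\end{abstract}

\section{Introduction}\label{sec:intro}

The accuracy of a computed eigenvalue depends on how far the data must move to make it exact, and on how strongly the exact eigenvalue reacts to such a move. For linear and polynomial eigenvalue problems both quantities are known in closed form \cite{HH,Tis00}, and multiple eigenvalues are described by H\"older condition numbers \cite{MBO,KPM}. We study the same quantities for the \emph{eigenvalue problem with eigenvector nonlinearities} (NEPv). Given $\F\in\{\R,\C\}$ and $1\le k<n$, one seeks $V\in\F^{n\times k}$ and $\Lambda\in\F^{k\times k}$ with
\begin{equation}\label{eq:nepv}
A(V)V=V\Lambda,\qquad V^*V=I_k,\qquad A(V)=\sum_{i=1}^m f_i(V)A_i .
\end{equation}
The matrices $A_i$ are Hermitian. The functions $f_i$ are real-valued, continuously differentiable in the real sense, and satisfy $f_i(VU)=f_i(V)$ for unitary $U$. The discretized Gross--Pitaevskii equation has this form with $k=1$, and is complex for a rotating condensate. The Hartree--Fock and Kohn--Sham equations lead to $k\ge2$, and the eigenvalues of $\Lambda$ are then the orbital energies.

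We perturb $A_i$ to $A_i+\varepsilon E_i$ with $\|E_i\|\le w_i$, where the weights $w_i\ge0$ are given, and we put
\[
\alpha(V)=\sum_{i=1}^m|f_i(V)|\,w_i .
\]
Our starting point is the main theorem of Lithell, Janssens, Jarlebring, Meerbergen and Michiels \cite[Section 3.1]{LJJMM}. Let $\F=\R$ and $k=1$, extend $A$ to be scaling invariant, and suppose that $\lambda$ is a simple eigenvalue of the Jacobian $J(v)$ of $v\mapsto A(v)v$. Let $\theta$ be the angle between $v$ and the left eigenvector. Then the absolute condition number of $\lambda$ is $\alpha(v)/|\cos\theta|$ in the spectral and Frobenius norms. Restricting to symmetric perturbations leaves it unchanged in the spectral norm, and multiplies it by $\sqrt{(1+\cos^2\theta)/2}$ in the Frobenius norm.

The complex case is left open in \cite{LJJMM}. Separating real and imaginary parts does not reduce it to their theorem, because $\mathrm iv$ is then a second eigenvector of the Jacobian and no eigenpair is simple. At the bifurcation points of their second example, they find an infinite condition number and observe square-root behavior.

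We prove the following, assuming that $\alpha(V)>0$ and that $\lambda$ is a simple eigenvalue of the $k\times k$ matrix $\Lambda$. The latter is automatic for $k=1$.
\begin{itemize}
\item Theorem~\ref{thm:main} gives the eigenvalue condition number over both fields, without any assumption on the Jacobian, for $k=1$ in every unitarily invariant norm and for every $k$ in the Frobenius norm. For the remaining norms we obtain closed forms at simple eigenpairs, on nondegenerate manifolds of eigenpairs, and at singular points of corank one and finite order. H\"older condition numbers of exponent below one are determined for all $k$, norms and eigenpairs.
\item For $k\ge2$, the equality in \cite{LJJMM} between symmetric and arbitrary perturbations in the spectral norm fails. Theorems~\ref{thm:structure} and~\ref{thm:golden} replace it by sharp inequalities, for condition numbers and backward errors respectively.
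\item Theorem~\ref{thm:space} gives the eigenspace condition numbers. In the spectral norm they are NP-hard to compute when $k$ is part of the input.
\item For real problems with $k=1$ and Rayleigh quotient nonlinearities, Proposition~\ref{prop:exponent} determines the worst H\"older exponent of an eigenpair isolated over $\C$ to within a factor $9/8$. It is of order $3^{-n}$, compared with $1/n$ for matrices.
\end{itemize}

The closest earlier work for $k\ge2$ is that of Cai, Jia and Bai \cite{CJB}. They bound the sensitivity of the eigenspace by $1/(g-d)$, provided that the spectral gap $g$ exceeds a local Lipschitz constant $d$ of $A$. See \cite{TL} for existence and uniqueness results based on relative perturbation theory. The real-linear operator $L$ used below is familiar, in various forms, from the analysis of self-consistent field and Newton iterations \cite{BLL,CKL,LWB}. Phase invariance and manifolds of solutions are treated in \cite{HHu,FHT}. Computing a sensitivity by one adjoint solve is the $Z$-vector method of quantum chemistry \cite{HS}, and projecting the gradient onto the perturbation class is standard for structured condition numbers \cite{KKT}. Our other tools are Lyapunov--Schmidt reduction \cite{GS} and the Hermitian completion theorem \cite{Krein,DKW}. What we add are the exact worst-case values, including at singular solutions, and the sharp constants.

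Section~\ref{sec:prelim} sets up local coordinates. Section~\ref{sec:cond} treats conditioning and Section~\ref{sec:back} backward errors. Section~\ref{sec:ill} contains two illustrations, and Section~\ref{sec:conc} lists what remains open.

\emph{Notation.} All matrix spaces are real Euclidean spaces with $\langle X,Y\rangle=\re\tr X^*Y$. Adjoints, kernels, dimensions and pseudoinverses of maps between them refer to this real structure. The norm $\|\cdot\|$ is any unitarily invariant norm on $\F^{n\times n}$ with $\|e_1e_1^*\|=1$, applied to smaller matrices by padding with zeros. Its dual is $\|\cdot\|_{\rm d}$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$.

The perturbation class $\cS$ is either $\F^{n\times n}$ or the set of Hermitian matrices, and $\Pi$ is the orthogonal projection onto $\cS$. Thus $\Pi G=G$ or $\Pi G=(G+G^*)/2$. Since $\Pi$ does not increase $\|\cdot\|$,
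\begin{equation}\label{eq:dual}
\max\{\langle G,E\rangle: E\in\cS,\ \|E\|\le1\}=\|\Pi G\|_{\rm d}.
\end{equation}
A superscript $\cS$ refers to either class, a superscript $\HH$ to the Hermitian class, and no superscript to $\F^{n\times n}$. The blocks $E_{11},E_{21}$ of an $n\times n$ matrix refer to the partition $n=k+(n-k)$. We write $\widehat B=\left[\begin{smallmatrix}0&0\\B&0\end{smallmatrix}\right]$. In quotients, $0/0=0$ and $c/0=\infty$ for $c>0$.

\section{Preliminaries}\label{sec:prelim}

Let $\tilde V^*\tilde V=I_k$. We call $(\tilde\lambda,\tilde V)$ an \emph{$\varepsilon$-eigenpair} if
\begin{equation}\label{eq:pert}
\Big(A(\tilde V)+\varepsilon\sum_{i=1}^mf_i(\tilde V)E_i\Big)\tilde V=\tilde V\tilde\Lambda
\end{equation}
for some $E_i\in\cS$ with $\|E_i\|\le w_i$ and some $\tilde\Lambda$ that has $\tilde\lambda$ as an eigenvalue. This property depends on $\tilde V$ only through its range. The first lemma replaces the $E_i$ by one matrix, by the same device as in \cite[Section 4]{LJJMM}.

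\begin{lemma}\label{lem:freeze}
Let $[\tilde V,\tilde W]$ be unitary, $\tilde M=\tilde V^*A(\tilde V)\tilde V$ and $\tilde R=\tilde W^*A(\tilde V)\tilde V$. Then $(\tilde\lambda,\tilde V)$ is an $\varepsilon$-eigenpair if and only if there is $E\in\cS$ such that $\|E\|\le\varepsilon\alpha(\tilde V)$, $E_{21}=-\tilde R$, and $\tilde\lambda$ is an eigenvalue of $\tilde M+E_{11}$.
\end{lemma}

\begin{proof}
The matrix $\Delta=\varepsilon\sum_if_i(\tilde V)E_i$ lies in $\cS$ and has norm at most $\varepsilon\alpha(\tilde V)$. Every nonzero $\Delta$ with these properties arises from $E_i=\sign(f_i(\tilde V))\,w_i\Delta/(\varepsilon\alpha(\tilde V))$. Put $E=[\tilde V,\tilde W]^*\Delta[\tilde V,\tilde W]$. In this basis, \eqref{eq:pert} reads $\tilde M+E_{11}=\tilde\Lambda$ and $\tilde R+E_{21}=0$.
\end{proof}

The smallest norm of a matrix in $\cS$ with $E_{21}=B$ is
\begin{equation}\label{eq:nu0}
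\nu_0(B)=\begin{cases}\|B\|,&\cS=\F^{n\times n},\\ \|\widehat B+\widehat B^*\|,&\cS\text{ Hermitian}.\end{cases}
\end{equation}
Indeed, $B$ is a submatrix of $E$, and for Hermitian $E$ we have $\widehat B+\widehat B^*=(E-UEU)/2$ with $U=\diag(I_k,-I_{n-k})$. When $E_{11}$ is also prescribed, we use the following classical result.

\begin{lemma}[\cite{Krein,DKW}]\label{lem:dkw}
If $F=F^*$ and $F^2+B^*B\preceq e^2I$ with $e\ge0$, then there is a Hermitian $E$ with $E_{11}=F$, $E_{21}=B$ and $\|E\|_2\le e$.
\end{lemma}

For real $F$ and $B$, the entrywise real part of such an $E$ is a real completion.

Now fix a solution $(V,\Lambda)$ of \eqref{eq:nepv} with $\alpha:=\alpha(V)>0$. Let $\lambda$ be a simple eigenvalue of $\Lambda$ with unit eigenvector $x\in\F^k$. We call $(\lambda,V)$ an \emph{eigenpair}. Complete $V$ to a unitary matrix $[V,W]$. The subspaces near $\ran V$ are parametrized by $Z\in\F^{(n-k)\times k}$ through
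\[
V(Z)=(V+WZ)(I+Z^*Z)^{-1/2},\qquad W(Z)=(W-VZ^*)(I+ZZ^*)^{-1/2},
\]
and $[V(Z),W(Z)]$ is unitary. Define
\[
M(Z)=V(Z)^*A(V(Z))V(Z),\qquad R(Z)=(W-VZ^*)^*A(V(Z))(V+WZ).
\]
For $\tilde V=V(Z)$ and $\tilde W=W(Z)$, the residual in Lemma~\ref{lem:freeze} is
\begin{equation}\label{eq:Rtilde}
\tilde R=(I+ZZ^*)^{-1/2}R(Z)(I+Z^*Z)^{-1/2}=R(Z)+o(\|R(Z)\|),\qquad Z\to0 .
\end{equation}

Let $\rho(Z)$ be the eigenvalue of $M(Z)$ near $\lambda$. Both $R$ and $\rho$ are $C^1$. Let $A'[Z]$ be the derivative of $A(V(\cdot))$ at $0$ in the direction $Z$. Since $W^*A(V)V=0$, the derivative $L$ of $R$ and the gradient $g$ of $\rho$ at $0$ are given by
\begin{equation}\label{eq:Lg}
LZ=W^*A(V)WZ-Z\Lambda+W^*A'[Z]V,\qquad \langle g,Z\rangle=x^*V^*A'[Z]Vx .
\end{equation}
The map $L$ is real-linear, but in general not complex-linear. We call the eigenpair \emph{simple} if $L$ is invertible. Let
\begin{equation}\label{eq:Y}
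Y=-(L^\dagger)^*g\in\ran L
\end{equation}
be the minimum-norm least-squares solution of $L^*Y=-g$. Let $P_0$ and $P$ be the orthogonal projections onto $\ker L$ and $\ker L^*$. Note that $PY=0$.

\begin{lemma}\label{lem:LS}
The map $Z\mapsto(t,z)=(P_0Z,(I-P)R(Z))\in\ker L\times\ran L$ has a $C^1$ inverse $Z(t,z)$ near $0$. Define
\[
\phi(t)=R(Z(t,0))\in\ker L^*,\qquad \mu(t)=\rho(Z(t,0))-\lambda .
\]
Then, as $(t,z)\to0$,
\begin{align*}
Z(t,z)&=t+o(\|t\|)+O(\|z\|),\\
R(Z(t,z))&=\phi(t)+z+o(\|z\|),\\
\rho(Z(t,z))&=\lambda+\mu(t)-\langle Y,z\rangle+o(\|z\|).
\end{align*}
\end{lemma}

\begin{proof}
The derivative of the map at $0$ is $Z\mapsto(P_0Z,LZ)$, with inverse $(t,z)\mapsto t+L^\dagger z$. The inverse function theorem gives $Z(t,z)$ and the first expansion. The partial derivatives of $R(Z(t,z))$ and $\rho(Z(t,z))$ with respect to $z$ are continuous. At the origin they are $z\mapsto LL^\dagger z=z$ and $z\mapsto\langle g,L^\dagger z\rangle=-\langle Y,z\rangle$. Integrating from $(t,0)$ to $(t,z)$ gives the other two expansions.
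\end{proof}

Thus $\phi$ is the residual and $\mu$ the change of the eigenvalue along the directions that $L$ does not control.

\section{Conditioning}\label{sec:cond}

Near a non-simple eigenpair a perturbed problem may have several solutions or none. We therefore measure the worst solution that exists, instead of differentiating a branch. All condition numbers are absolute; dividing by $|\lambda|$ gives the relative ones.

\subsection{Eigenvalue condition number}

\begin{definition}\label{def:kappa}
For $0<\gamma\le1$, the condition number of exponent $\gamma$ is
\[
\kappa^{\cS}_\gamma(\lambda)=\sup\ \limsup_{j\to\infty}\frac{|\lambda_j-\lambda|}{\varepsilon_j^\gamma}.
\]
The supremum is over all sequences of $\varepsilon_j$-eigenpairs $(\lambda_j,V_j)$ with $0<\varepsilon_j\to0$, $\lambda_j\to\lambda$ and $V_jV_j^*\to VV^*$.
\end{definition}

For $Y'\in\F^{(n-k)\times k}$ put
\[
G(Y')=\begin{bmatrix}xx^*&0\\Y'&0\end{bmatrix},\qquad\text{so that}\qquad \langle G(Y'),E\rangle=\re x^*E_{11}x+\langle Y',E_{21}\rangle .
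\]
Call a sequence of triples $(\delta,t,E)$ \emph{admissible} if $0<\delta\to0$, $\ker L\ni t\to0$, and
\[
E\in\cS,\qquad\|E\|\le\delta,\qquad PE_{21}=-\phi(t).
\]
We suppress the index of the sequence.

\begin{lemma}\label{lem:model}
For every eigenpair and $0<\gamma\le1$,
\begin{equation}\label{eq:model}
\kappa^{\cS}_\gamma(\lambda)=\alpha^\gamma\,\sup\ \limsup\frac{|\mu(t)+\langle G(Y),E\rangle|}{\delta^\gamma},
\end{equation}
where the supremum is over admissible sequences.
\end{lemma}

\begin{proof}
As $Z\to0$, the eigenvalue $\rho(Z)$ of the Hermitian matrix $M(Z)$ stays uniformly separated from the others, and its eigenvector tends to $x$. So if $E_{11}=O(\delta)$, then $M(Z)+E_{11}$ has exactly one eigenvalue $\tilde\lambda$ near $\lambda$, and $\tilde\lambda=\rho(Z)+x^*E_{11}x+o(\delta)$. If moreover $Z=Z(t,z)$ with $z=O(\delta)$, Lemma~\ref{lem:LS} and $PY=0$ give
\begin{equation}\label{eq:expand}
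\tilde\lambda-\lambda=\mu(t)+\langle Y,-\phi(t)-z\rangle+x^*E_{11}x+o(\delta).
\end{equation}

Take a sequence of $\varepsilon$-eigenpairs $(\tilde\lambda,V(Z))$ as in Definition~\ref{def:kappa}, and write $Z=Z(t,z)$. Let $E$ be given by Lemma~\ref{lem:freeze}, so that $\|E\|\le(\alpha+o(1))\varepsilon$. By \eqref{eq:Rtilde}, $R(Z)=O(\varepsilon)$ and hence $z=O(\varepsilon)$. Lemma~\ref{lem:LS} gives $E_{21}=-\phi(t)-z+o(\varepsilon)$. Change the off-diagonal blocks of $E$ by $o(\varepsilon)$, staying in $\cS$, so that $E_{21}=-\phi(t)-z$. The resulting sequence is admissible with $\delta=(\alpha+o(1))\varepsilon$.

If $x^*E_{11}x$ is real, \eqref{eq:expand} says that $\tilde\lambda-\lambda=\mu(t)+\langle G(Y),E\rangle+o(\delta)$. Otherwise $\cS=\C^{n\times n}$. In that case multiply the first block row of $E$ by a unimodular number that makes $x^*E_{11}x$ real, with the sign of $\mu(t)+\langle Y,E_{21}\rangle$. This preserves admissibility and gives $|\tilde\lambda-\lambda|\le|\mu(t)+\langle G(Y),E\rangle|+o(\delta)$. This proves ``$\le$''.

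Conversely, take an admissible sequence. Put $z=-(I-P)E_{21}$ and $Z=Z(t,z)$, so that $E_{21}=-\phi(t)-z$. By Lemma~\ref{lem:LS} and \eqref{eq:Rtilde}, $\tilde R=-E_{21}+o(\delta)$. Change the off-diagonal blocks of $E$ by $o(\delta)$, staying in $\cS$, so that $E_{21}=-\tilde R$. By Lemma~\ref{lem:freeze}, $(\tilde\lambda,V(Z))$ is then an $\varepsilon$-eigenpair with $\varepsilon=(1+o(1))\delta/\alpha$. The real part of \eqref{eq:expand} is $\mu(t)+\langle G(Y),E\rangle+o(\delta)$. This proves ``$\ge$''.
\end{proof}

To evaluate \eqref{eq:model}, define
\[
\ell=\limsup_{t\to0}\frac{|\mu(t)|}{\|\phi(t)\|_F}\in[0,\infty],\qquad s=\sqrt{1+\|Y\|_F^2+\ell^2},
\]
with $\ell=0$ if $\ker L=\{0\}$. Define also a norm on $\ker L^*$ by $\nu(b)=\min\{\nu_0(B):PB=b\}$.

\begin{theorem}\label{thm:main}
Let $(\lambda,V)$ be an eigenpair of \eqref{eq:nepv} over $\R$ or $\C$, with $\alpha>0$ and $\lambda$ simple in $\Lambda$. The operator $L$ may be singular. Then $\kappa_1^{\cS}(\lambda)$ is finite if and only if $\ell$ is finite, and the following hold.
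\begin{enumerate}
\item[(i)] If $k=1$, then in every unitarily invariant norm
\[
\kappa_1(\lambda)=\alpha s,\qquad \kappa_1^{\HH}(\lambda)=\alpha\,\Big\|\diag\Big(\frac{s+1}2,\frac{s-1}2\Big)\Big\|_{\rm d}.
\]
\item[(ii)] For every $k$, in the Frobenius norm,
\[
\kappa_1(\lambda)=\alpha s,\qquad\kappa_1^{\HH}(\lambda)=\alpha\sqrt{(s^2+1)/2}.
\]
\item[(iii)] Suppose that $R=0$ and $\rho=\lambda$ on a $C^1$ submanifold through $0$ of dimension $\dim\ker L$. Then, for every $k$ and every unitarily invariant norm,
\[
\kappa_1^{\cS}(\lambda)=\alpha\min\{\|\Pi G(Y')\|_{\rm d}:L^*Y'=-g\}.
\]
In particular, $\kappa_1^{\cS}(\lambda)=\alpha\|\Pi G(Y)\|_{\rm d}$ for a simple eigenpair.
\item[(iv)] For $0<\gamma<1$, every $k$ and every unitarily invariant norm,
\[
\kappa_\gamma^{\cS}(\lambda)=\alpha^\gamma\limsup_{t\to0}\frac{|\mu(t)|}{\nu(\phi(t))^\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
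For given $t$ and $\delta$, a matrix $E\in\cS$ with $\|E\|\le\delta$ and $PE_{21}=-\phi(t)$ exists exactly when $\nu(\phi(t))\le\delta$. Every such matrix has $\langle G(Y),E\rangle=O(\delta)$. For $\gamma<1$ this term is $o(\delta^\gamma)$, so \eqref{eq:model} gives (iv). For $\gamma=1$ it is $O(\delta^\gamma)$, so $\kappa_1^{\cS}(\lambda)$ is finite if and only if $\limsup|\mu(t)|/\nu(\phi(t))$ is finite. By equivalence of norms, this means $\ell<\infty$.

For (i) and (ii) we may now assume $\ell<\infty$. Put $\tau=\sqrt{\|Y\|_F^2+\ell^2}$ and
\[
c=\max\{|\re x^*E_{11}x|+\tau\|E_{21}\|_F: E\in\cS,\ \|E\|\le1\}.
\]
Along an admissible sequence, the Cauchy--Schwarz inequality gives
\[
|\mu(t)+\langle Y,E_{21}\rangle|\le(\ell+o(1))\|PE_{21}\|_F+\|Y\|_F\|(I-P)E_{21}\|_F\le\tau\|E_{21}\|_F+o(\delta).
\]
Hence $\kappa_1^{\cS}(\lambda)\le\alpha c$.

For the reverse inequality, let $E^\circ$ attain $c$ and put $\beta=\|E^\circ_{21}\|_F$. If $\tau\beta=0$, then $c\le1$, and $t=0$, $E=\delta G(0)$ shows that $\kappa_1^{\cS}(\lambda)\ge\alpha$. Suppose $\tau\beta>0$. We first choose sequences $t\to0$ and $0\ne B\to0$ with
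\begin{equation}\label{eq:tB}
PB=-\phi(t),\qquad|\mu(t)+\langle Y,B\rangle|/\|B\|_F\to\tau .
\end{equation}
If $\ell=0$, take $t=0$ and let $B$ run through small multiples of $Y$. If $\ell>0$, take $t\to0$ with $|\mu(t)|/\|\phi(t)\|_F\to\ell$, and set
\[
B=-\phi(t)+\sign(\mu(t))\,\ell^{-1}\|\phi(t)\|_F\,Y .
\]
Then $\|B\|_F=\|\phi(t)\|_F\,\tau/\ell$ and $|\mu(t)+\langle Y,B\rangle|=\|\phi(t)\|_F(\tau^2/\ell+o(1))$, which is \eqref{eq:tB}.

Put $\delta=\|B\|_F/\beta$. Choose the sign in $\pm\delta E^\circ$ so that $\pm\re x^*E_{11}^\circ x$ has the sign of $\mu(t)+\langle Y,B\rangle$. The $(2,1)$ block of $\pm\delta E^\circ$ has the same Frobenius norm as $B$. We can turn it into $B$ while preserving the norm of the matrix, its $(1,1)$ block and membership in $\cS$. For $k=1$ this is done by a unitary similarity of the form $\diag(1,U)$. For the Frobenius norm we replace the block by $B$, and in the Hermitian class we also replace the $(1,2)$ block by $B^*$. The result is an admissible sequence along which the quotient in \eqref{eq:model} tends to $c$. So $\kappa_1^{\cS}(\lambda)=\alpha c$.

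By \eqref{eq:dual}, $c=\max\{\|\Pi G(Y')\|_{\rm d}:\|Y'\|_F=\tau\}$. For $k=1$, the matrix $G(Y')$ has rank one and singular value $s$. Its Hermitian part has eigenvalues $(1\pm s)/2$ and otherwise zeros. This gives (i). For every $k$, the squared Frobenius norms of $G(Y')$ and of its Hermitian part are $1+\tau^2$ and $1+\tau^2/2$. This gives (ii).

In (iii), the tangent space of the submanifold at $0$ is contained in $\ker L$ and therefore equals it. So $P_0$ maps the submanifold onto a neighborhood of $0$ in $\ker L$. Its points have $z=0$, and thus $\phi=0$ and $\mu=0$ near $0$. Also $g\perp\ker L$, so the solutions of $L^*Y'=-g$ form the set $Y+\ker L^*$. By \eqref{eq:model}, $\kappa_1^{\cS}(\lambda)/\alpha$ is the norm of the functional $\langle G(Y),\cdot\rangle$ on the subspace $\{E\in\cS:PE_{21}=0\}$. The orthogonal complement of this subspace in $\cS$ is $\{\Pi\widehat B:B\in\ker L^*\}$. The Hahn--Banach theorem and \eqref{eq:dual} give the stated minimum.
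\end{proof}

\begin{remark}[Special cases]
Let $\F=\R$ and $k=1$. In the basis $[v,W]$,
\[
J(v)=\begin{bmatrix}\lambda&g^T\\0&L+\lambda I\end{bmatrix}.
\]
So $L$ is invertible exactly when the eigenpair is simple in the sense of \cite{LJJMM}. The left eigenvector is then $u=v+WY$, and $s=\|u\|_2=1/|\cos\theta|$. Part (i) thus contains the formulas of \cite{LJJMM}.

At a simple eigenpair, for any $k$ and either field, evaluating the condition number takes one solve with $L^*$ and the singular values of a matrix of rank at most $2k$. Part (iii) also covers orbits of solutions under a continuous symmetry, provided that the orbit accounts for all of $\ker L$.
\end{remark}

When the kernel is one-dimensional, the upper limits can be evaluated.

\begin{corollary}\label{cor:corank}
Let $\ker L=\R\zeta$ and $\ker L^*=\R\psi$ with $\|\psi\|_F=1$. Suppose that, as $r\to0$,
\[
\phi(r\zeta)=(a+o(1))\,r^p\psi,\qquad\mu(r\zeta)=(b+o(1))\,r^q,
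\]
with $a\ne0$ and integers $1\le q\le p$. Then
\begin{align*}
\kappa^{\cS}_{q/p}(\lambda)&=|b|\,\big(\alpha\|\Pi\widehat\psi\|_{\rm d}/|a|\big)^{q/p}&&\text{if }q<p,\\
\kappa^{\cS}_1(\lambda)&=\alpha\,\|\Pi G(Y-(b/a)\psi)\|_{\rm d}&&\text{if }q=p.
\end{align*}
\end{corollary}

\begin{proof}
By \eqref{eq:dual}, $\nu(\psi)=1/\|\Pi\widehat\psi\|_{\rm d}$. So the first case follows from Theorem~\ref{thm:main}(iv).

Let $q=p$. Along an admissible sequence, $\mu(t)=-(b/a)\langle\psi,E_{21}\rangle+o(\delta)$. The numerator in \eqref{eq:model} is therefore $|\langle G(Y-(b/a)\psi),E\rangle|+o(\delta)$, which gives the upper bound. Let $E^\circ$ maximize the modulus of this functional on the unit ball of $\cS$, with its sign chosen so that $a\langle\psi,E^\circ_{21}\rangle\le0$. By the intermediate value theorem, $\phi(r\zeta)=-\delta PE_{21}^\circ$ has solutions $r\ge0$ that tend to $0$ with $\delta$. Then $(\delta,r\zeta,\delta E^\circ)$ is admissible and attains the bound.
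\end{proof}

If the $f_i$ are real analytic, the corollary determines the optimal exponent and constant for every isolated eigenpair with $\dim\ker L=1$. Indeed, $\phi$ then has a finite order $p$, and $q$ is the smaller of $p$ and the order of $\mu$. A saddle-node point of the kind observed in \cite[Section 5.2]{LJJMM} is the case $p=2$, $q=1$, where
\[
a=\tfrac12\langle\psi,R''(0)[\zeta,\zeta]\rangle,\qquad b=\langle g,\zeta\rangle .
\]

We next compare the two perturbation classes. The key is the following completion result.

\begin{lemma}\label{lem:replace}
For every $E\in\F^{n\times n}$ and every unit vector $x\in\F^k$, there is a Hermitian $E'\in\F^{n\times n}$ with
\[
E'_{21}=E_{21},\qquad x^*E'_{11}x=\re x^*E_{11}x,\qquad\|E'\|_2\le\frac3{2\sqrt2}\|E\|_2 .
\]
\end{lemma}

\begin{proof}
Assume $\|E\|_2=1$. Put $B=E_{21}$, $D=(\frac98I-B^*B)^{1/2}$ and $h=1-\|Bx\|_2^2$. Then $|x^*E_{11}x|\le\|E_{11}x\|_2\le\sqrt h$. By concavity, $\sqrt{9/8-b}\ge(3-2b)/\sqrt8$ for $0\le b\le1$. Hence $D\succeq(3I-2B^*B)/\sqrt8$, and
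\[
x^*Dx\ge\frac{1+2h}{\sqrt8}\ge\sqrt h .
\]
So there is $\xi\in[-1,1]$ with $x^*(\xi D)x=\re x^*E_{11}x$. Since $(\xi D)^2+B^*B\preceq\frac98I$, Lemma~\ref{lem:dkw} with $F=\xi D$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:structure}
Let $(\lambda,V)$ be as in Theorem~\ref{thm:main}. In every unitarily invariant norm,
\[
\kappa^{\HH}_\gamma(\lambda)\le\kappa_\gamma(\lambda)\le2^\gamma\kappa^{\HH}_\gamma(\lambda),\qquad 0<\gamma\le1 .
\]
In the spectral norm, $\kappa_\gamma(\lambda)=\kappa_\gamma^{\HH}(\lambda)$ if $\gamma<1$ or $k=1$, and in all cases
\begin{equation}\label{eq:sharp}
\kappa_1(\lambda)\le\frac3{2\sqrt2}\,\kappa_1^{\HH}(\lambda).
\end{equation}
For both fields and all $n>k\ge2$, equality holds in \eqref{eq:sharp} at a simple eigenpair of some problem \eqref{eq:nepv}.
\end{theorem}

\begin{proof}
The first inequality is trivial. The constraint $PE_{21}=-\phi(t)$ and the numerator in \eqref{eq:model} involve $E$ only through $E_{21}$ and $\re x^*E_{11}x$. Lemma~\ref{lem:replace} therefore gives \eqref{eq:sharp}. For a general norm, use instead $E'=X+X^*$ with $X=\diag(\frac12I_k,I)\,E\,\diag(I_k,0)$. This matrix has the same two quantities and satisfies $\|E'\|\le2\|E\|$.

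In the spectral norm the two expressions in \eqref{eq:nu0} agree, so Theorem~\ref{thm:main}(iv) gives equality for $\gamma<1$. The dual of the spectral norm is the nuclear norm, so Theorem~\ref{thm:main}(i) gives equality for $k=1$.

For sharpness, consider
\[
A(\tilde V)=\diag(1,2,\dots,n)+\tr(\tilde V^*C\tilde V)\,e_1e_1^*,
\]
where $C$ is Hermitian with zero diagonal blocks and the constant term has positive weight. Take $[V,W]=I$, $\lambda=1$ and $x=e_1$. By \eqref{eq:Lg}, $(LZ)_{ij}=(k+i-j)Z_{ij}$ and $g=2C_{21}$. So $L$ is invertible, and every $Y$ occurs for a suitable $C$. Choose $Y_{11}=3/2$, $Y_{12}=1/2$, and all other entries zero. Up to zero rows and columns,
\[
G(Y)=\begin{bmatrix}1&0&0\\0&0&0\\3/2&1/2&0\end{bmatrix},\qquad
\frac{G(Y)+G(Y)^*}2=\begin{bmatrix}1&0&3/4\\0&0&1/4\\3/4&1/4&0\end{bmatrix}.
\]
The nonzero singular values of the first matrix satisfy $\sigma_1^2+\sigma_2^2=7/2$ and $\sigma_1\sigma_2=1/2$. Its nuclear norm is thus $3/\sqrt2$. The second matrix has characteristic polynomial $(\xi+\frac12)(\xi^2-\frac32\xi+\frac18)$, so its nuclear norm is $2$. By Theorem~\ref{thm:main}(iii), the ratio of the two condition numbers is $3/(2\sqrt2)$.
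\end{proof}

\subsection{Eigenspace condition number}

No eigenvalue is singled out in this subsection, and $\Lambda$ may have multiple eigenvalues.

\begin{definition}
The number $\kappa_\gamma^{\cS}(V)$ is defined as in Definition~\ref{def:kappa}, with no condition on $\lambda_j$ and with $|\lambda_j-\lambda|$ replaced by $\|\sin\Theta_j\|$. Here $\Theta_j$ is the diagonal matrix of principal angles between $\ran V_j$ and $\ran V$.
\end{definition}

\begin{theorem}\label{thm:space}
Let $V$ solve \eqref{eq:nepv} with $\alpha>0$. If $L$ is singular, then $\kappa_1^{\cS}(V)=\infty$. Otherwise
\[
\kappa_1^{\cS}(V)=\alpha\max_{B\ne0}\frac{\|L^{-1}B\|}{\nu_0(B)} .
\]
For $0<\gamma<1$,
\[
\kappa_\gamma^{\cS}(V)=\alpha^\gamma\limsup_{t\to0}\frac{\|t\|}{\nu(\phi(t))^\gamma}.
\]
\end{theorem}

\begin{proof}
The singular values of $Z$ are the tangents of the principal angles, so $\|\sin\Theta\|=(1+o(1))\|Z\|$. By Lemma~\ref{lem:freeze}, $V(Z)$ belongs to an $\varepsilon$-eigenpair if and only if $\nu_0(\tilde R)\le\varepsilon\alpha(V(Z))$. With \eqref{eq:Rtilde}, this gives
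\[
\kappa_1^{\cS}(V)=\alpha\limsup_{Z\to0}\frac{\|Z\|}{\nu_0(R(Z))} .
\]
The first two claims follow from $R(Z)=LZ+o(\|Z\|)$.

The passage between perturbed solutions and admissible sequences in the proof of Lemma~\ref{lem:model} does not use the eigenvalue. Under it, $\|Z\|=(1+o(1))\|t\|+O(\delta)$ by Lemma~\ref{lem:LS}. The last claim now follows as in Theorem~\ref{thm:main}(iv).
\end{proof}

In the Frobenius norm this gives $\kappa_1(V)=\alpha/\sigma_{\min}(L)$ and $\kappa_1^{\HH}(V)=\kappa_1(V)/\sqrt2$. In the spectral norm the two classes give the same value. For $k=1$ that value is again $\alpha/\sigma_{\min}(L)$, but for general $k$ it is hard to compute. The following reduction is of the kind used for subordinate matrix norms in \cite{Rohn}.

\begin{proposition}
Let $\F=\R$, and let each $f_i$ be a constant or $\tr(V^TB_iV)$, with rational data. Given a rational solution $V$ with $L$ invertible, and with $k$ part of the input, it is NP-hard to compute $\kappa_1^{\cS}(V)$ in the spectral norm with absolute error less than $1$.
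\end{proposition}

\begin{proof}
Take a graph with at most $k$ vertices and at most $k$ edges. Computing the size $c$ of its maximum cut is NP-hard \cite{GJS}. Let $K$ be its signed edge--vertex incidence matrix, padded to size $k\times k$. Define $TB=K\,d(B)\,e_1^T$, where $d(B)$ is the vector of diagonal entries of $B\in\R^{k\times k}$. Then
\[
\max_{\|B\|_2\le1}\|TB\|_2=\max_{d\in[-1,1]^k}\|Kd\|_2=2\sqrt c .
\]
Since $T$ is represented by an integer matrix, $-1/(4k)$ is not an eigenvalue of $T$. So $L_0=(I+4kT)^{-1}$ exists, and it is computable in polynomial time.

Let $n=2k$, $[V,W]=I$, and
\[
A(\tilde V)=I+\widehat X+\widehat X^T,\qquad X=L_0(W^T\tilde V\tilde V^TV),
\]
with weight one on the constant term. The entries of $X$ are linear in $\tilde V\tilde V^T$ and vanish at $V$. So $V$ is a solution, $\alpha=1$, and $L=L_0$ by \eqref{eq:Lg}. Theorem~\ref{thm:space} gives $|\kappa_1^{\cS}(V)-8k\sqrt c|\le1$. The numbers $8k\sqrt c$ with $c\in\{0,\dots,k\}$ are at least $4$ apart, so $c$ can be recovered.
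\end{proof}

\section{Backward error}\label{sec:back}

Suppose that a whole Hermitian matrix $\tilde\Lambda$ is prescribed together with $\tilde V$. Then the proof of Lemma~\ref{lem:freeze} and Lemma~\ref{lem:dkw} give the spectral-norm backward error $\|A(\tilde V)\tilde V-\tilde V\tilde\Lambda\|_2/\alpha(\tilde V)$ for both classes, as for linear problems \cite{Tis03,AA}. Here we prescribe only one eigenvalue, which is the version that governs pseudospectra. For $k=1$ and $\F=\R$ it is the backward error of \cite[Section 4]{LJJMM}.

\begin{definition}
Let $\tilde\lambda\in\R$, $\tilde V^*\tilde V=I_k$ and $\tilde\alpha:=\alpha(\tilde V)>0$. The backward error $\eta^{\cS}$ of $(\tilde\lambda,\tilde V)$ is the least $\varepsilon\ge0$ for which this pair is an $\varepsilon$-eigenpair.
\end{definition}

With $\tilde M$ and $\tilde R$ from Lemma~\ref{lem:freeze}, put $N=\tilde M-\tilde\lambda I$. For $e\ge\|\tilde R\|_2$, put $D_e=(e^2I-\tilde R^*\tilde R)^{1/2}$.

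\begin{theorem}\label{thm:back}
In the Frobenius norm,
\[
(\tilde\alpha\eta)^2=\sigma_{\min}(N)^2+\|\tilde R\|_F^2,\qquad(\tilde\alpha\eta^{\HH})^2=\sigma_{\min}(N)^2+2\|\tilde R\|_F^2 .
\]
In the spectral norm,
\begin{align*}
\tilde\alpha\eta&=\max\big\{\|\tilde R\|_2,\ \sigma_{\min}(A(\tilde V)\tilde V-\tilde\lambda\tilde V)\big\},\\
\tilde\alpha\eta^{\HH}&=\min\big\{e\ge\|\tilde R\|_2:\ N+\xi D_e\text{ is singular for some }\xi\in[-1,1]\big\}.
\end{align*}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:freeze}, we minimize $\|E\|$ over $E\in\cS$ with $E_{21}=-\tilde R$ and $N+F$ singular, where $F=E_{11}$. The least Frobenius norm of such an $F$ is $\sigma_{\min}(N)$, and a Hermitian $F$ attains it. This gives the first two formulas.

In the spectral norm, a completion of norm at most $e$ exists if and only if $e\ge\|\tilde R\|_2$ and $F^*F\preceq D_e^2$. For sufficiency, take a zero second block column in the arbitrary class, and use Lemma~\ref{lem:dkw} in the Hermitian class.

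Consider arbitrary $F$. If $(N+F)y=0$ for a unit vector $y$, then
\begin{equation}\label{eq:Ny}
\|Ny\|_2\le\|D_ey\|_2 .
\end{equation}
Conversely, if \eqref{eq:Ny} holds, take $F=KD_e$ with a contraction $K$ that maps $D_ey$ to $-Ny$. Inequality \eqref{eq:Ny} is equivalent to $\|(A(\tilde V)\tilde V-\tilde\lambda\tilde V)y\|_2\le e$. This gives the formula for $\eta$.

Now consider Hermitian $F$. The choice $F=\xi D_e$ is allowed for $|\xi|\le1$. Conversely, $F^2\preceq D_e^2$ implies $-D_e\preceq F\preceq D_e$, because the square root is operator monotone. If the $j$th eigenvalue of $N+F$ is zero, then the $j$th eigenvalue of $N+\xi D_e$ is nonpositive at $\xi=-1$ and nonnegative at $\xi=1$. It therefore vanishes for some $\xi\in[-1,1]$.
\end{proof}

For $k=1$ the two spectral-norm formulas agree. For $k\ge2$ they can differ.

\begin{theorem}\label{thm:golden}
Let $\omega=(1+\sqrt5)/2$. In the spectral norm,
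\[
\eta\le\eta^{\HH}\le\sqrt\omega\,\eta .
\]
For both fields and all $n>k\ge2$, the upper bound is attained with $\eta>0$.
\end{theorem}

\begin{proof}
The first inequality is trivial, and so is the case $\eta=0$. Scale $N$ and $\tilde R$ so that $\tilde\alpha\eta=1$. Then $\|\tilde R\|_2\le1$, and \eqref{eq:Ny} holds with $e=1$ for some unit vector $y$. Put $D=D_{\sqrt\omega}$. Since $\omega-1=1/\omega$, and $1-b\le\sqrt{1-b/\omega}$ for $0\le b\le1$, we have
\[
D\succeq\omega^{-1/2}I,\qquad D_1^2\preceq\omega^{-1/2}D .
\]
Hence
\[
\|D^{-1/2}Ny\|_2^2\le\omega^{1/2}\|Ny\|_2^2\le\omega^{1/2}\,y^*D_1^2y\le\|D^{1/2}y\|_2^2 .
\]
The Hermitian matrix $D^{-1/2}ND^{-1/2}$ therefore has an eigenvalue $-\xi\in[-1,1]$. Then $N+\xi D$ is singular, and Theorem~\ref{thm:back} gives $\tilde\alpha\eta^{\HH}\le\sqrt\omega$.

For sharpness, take a constant $A$ with $\tilde\alpha=1$ and
\[
N=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus2I_{k-2},\qquad\tilde R=e_1e_2^* .
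\]
Then $N^2+\tilde R^*\tilde R=\diag(1,2,4,\dots,4)$, so $\eta=1$. For $1\le e<2$,
\[
\det(N+\xi D_e)=\big(\xi^2e\sqrt{e^2-1}-1\big)(2+\xi e)^{k-2}.
\]
This vanishes for some $|\xi|\le1$ exactly when $e^4-e^2\ge1$, that is, when $e^2\ge\omega$.
\end{proof}

In particular, if $\alpha(\cdot)$ is positive everywhere, then a real eigenvalue produced by an arbitrary perturbation of spectral-norm size $\varepsilon$ is also produced by a Hermitian one of size $\sqrt\omega\,\varepsilon$. This holds for every $\varepsilon$, not only to first order.

\section{Illustrations}\label{sec:ill}

\subsection{H\"older exponents and problem size}

An eigenvalue of an $n\times n$ matrix is always H\"older continuous with exponent $1/n$. The situation is very different for the class used in the examples of \cite{LJJMM}, namely
\begin{equation}\label{eq:rq}
\F=\R,\qquad k=1,\qquad f_i(v)=v^TB_iv/v^Tv .
\end{equation}
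Here $R$ is a rational map, so it also has complex zeros. The bound below rests on the count of eigenvectors of a tensor \cite{CS}. The example adapts the chains of equations used for lower bounds in the effective Nullstellensatz \cite{Kollar}.

\begin{proposition}\label{prop:exponent}
Consider eigenpairs of problems \eqref{eq:rq} of order $n\ge2$ for which $\alpha>0$ and $Z=0$ is an isolated complex zero of $R$.
\begin{enumerate}
\item[(a)] Every such eigenpair has $\kappa^{\cS}_\gamma(\lambda)<\infty$ for $\gamma=2/(3^n-1)$.
\item[(b)] There is such an eigenpair with $0<\kappa^{\cS}_\gamma(\lambda)<\infty$ for $\gamma=1/(4\cdot3^{n-2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Index the coordinates by $0,\dots,n-1$, and choose the basis so that $[v,W]=I$. The map $\Phi(y)=(y^Ty)A(y)y$ is a homogeneous cubic. Writing $\Phi(1,Z)=(\Phi_0,\Phi_\perp)$, we have
\[
(1+Z^TZ)R(Z)=\Phi_\perp-\Phi_0Z .
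\]

(a) Let $p$ be the dimension of the local algebra $\C\{Z\}/(R)$, which is finite by assumption. Every monomial of degree $p$ lies in the ideal $(R)$, so $\|Z\|^p=O(\|R(Z)\|)$. For an $\varepsilon$-eigenpair this gives $\tilde\lambda-\lambda=O(\|Z\|+\varepsilon)=O(\varepsilon^{1/p})$. It remains to bound $p$.

Adding a multiple of $I$ to $A$ does not change $R$, so assume $\lambda=1$. In the coordinates $y=\sigma(1,Z)$ near $e_0$, the system $\Phi(y)=y$ becomes $\sigma^2\Phi_0=1$ and $\sigma^2\Phi_\perp=Z$. Eliminating $\sigma$ leaves $\Phi_\perp-\Phi_0Z=0$. So $e_0$ is an isolated solution of multiplicity $p$. Since $\Phi$ is odd, so is $-e_0$, and $0$ is a simple solution. By B\'ezout's inequality \cite[Chapter 12]{Fulton}, the multiplicities of the isolated solutions of $n$ cubic equations in $\C^n$ sum to at most $3^n$. Hence $2p+1\le3^n$.

(b) Every real homogeneous cubic map $\Phi$ arises from a problem \eqref{eq:rq}. Indeed, with $S_{ij}=e_ie_j^T+e_je_i^T$,
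\[
y_b\,(y_aS_{jc}+y_cS_{ja}-y_jS_{ac})\,y=2y_ay_by_c\,e_j .
\]
Put $d=n-1$ and $\Phi(y)=y_0y_1\,y+\Psi(y)$, where
\[
\Psi_0=y_d^3,\qquad\Psi_j=y_0^2y_{j+1}-y_j^3\quad(1\le j<d),\qquad\Psi_d=0 .
\]
Add to $A$ the constant term $I$ with positive weight. Then $\lambda=1$, $\alpha>0$, and $\rho(Z)=1+Z_1+O(\|Z\|^2)$. The components of $(1+Z^TZ)R(Z)$ are
\[
Z_{j+1}-Z_j^3-Z_jZ_d^3\quad(1\le j<d),\qquad -Z_d^4 .
\]
So $\ker L=\R e_1$ and $\ker L^*=\R e_d$.

On the curve $Z(re_1,0)$ we have $Z_1=r$ and $Z_{j+1}=Z_j(Z_j^2+Z_d^3)$. For small $r$ the moduli $|Z_j|$ decrease with $j$, so $Z_{j+1}=(1+o(1))Z_j^3$. Therefore
\[
\phi(re_1)=-(1+o(1))\,r^{4\cdot3^{n-2}}e_d,\qquad\mu(re_1)=(1+o(1))\,r .
\]
The same computation for complex $r$ shows that $0$ is an isolated complex zero. Corollary~\ref{cor:corank} completes the proof.
\end{proof}

The ratio of the two exponents is less than $9/8$, and they coincide for $n=2$.

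\subsection{Symmetry-breaking bifurcation}

Consider the two-site Gross--Pitaevskii problem over $\C$,
\[
A(v)=\begin{bmatrix}0&-1\\-1&0\end{bmatrix}+\beta\diag(|v_1|^2,|v_2|^2),\qquad\|v\|_2=1,
\]
with a positive weight on the constant term. It has the eigenpair $v=(1,1)^T/\sqrt2$, $\lambda=\beta/2-1$. With $W=(-1,1)^T/\sqrt2$, formula \eqref{eq:Lg} gives $LZ=2Z+\beta\re Z$ and $g=0$. For every $\beta\ne-2$, the eigenpair is simple and $\kappa_1^{\cS}(\lambda)=\alpha$.

At $\beta=-2$ we have $\ker L=\ker L^*=\R$. For real $Z=\tan\vartheta$ the residual is real, so these points form the curve of Lemma~\ref{lem:LS}. A direct computation gives
\[
\tilde R=\sin2\vartheta\,(1-\cos2\vartheta)\sim4Z^3,\qquad\rho-\lambda=\cos2\vartheta\,(\cos2\vartheta-1)\sim-2Z^2 .
\]
By Corollary~\ref{cor:corank}, in the spectral norm,
\[
\kappa_1^{\cS}(\lambda)=\infty,\qquad\kappa^{\cS}_{2/3}(\lambda)=(\alpha^2/2)^{1/3}.
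\]
So the first-order condition number stays at its smallest possible value $\alpha$ for all $\beta\ne-2$, and gives no warning of the bifurcation.

The same values hold over $\R$. There $J(v)=\lambda I$ at $\beta=-2$, which is also the Jacobian of the perfectly conditioned linear problem $A=\lambda I$. Hence no formula involving only the Jacobian can cover non-simple eigenpairs, and the term $\ell$ in Theorem~\ref{thm:main} cannot be dropped.

\section{Conclusions and outlook}\label{sec:conc}

For $k=1$, the formulas of \cite{LJJMM} extend to complex problems and to every eigenpair with $\alpha>0$, once $1/|\cos\theta|$ is replaced by $\sqrt{1+\|Y\|_F^2+\ell^2}$. In the Frobenius norm the same is true for every $k$, when $\lambda$ is simple in $\Lambda$. In the spectral norm, the equivalence of Hermitian and arbitrary perturbations is special to $k=1$. For $k\ge2$ it is replaced by the sharp factors $3/(2\sqrt2)$ and $\sqrt{(1+\sqrt5)/2}$.

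Three questions remain. For $k\ge2$ and norms other than the Frobenius norm, we have only the variational formula \eqref{eq:model} for $\kappa_1^{\cS}(\lambda)$ at non-simple eigenpairs not covered by Theorem~\ref{thm:main}(iii) or Corollary~\ref{cor:corank}. We have not determined the condition numbers of multiple eigenvalues of $\Lambda$. Finally, for $n\ge3$ the exact worst exponent in Proposition~\ref{prop:exponent} is open.

\end{document}
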